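\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}

\title[A polynomial trap for all learning rates]{Convergence to minima for analytic cost functions: a polynomial trap for all learning rates, and an escape by Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong showed that for every $C^2$ function $f:\R^k\to\R$ there is a smooth learning rate with which Gradient Descent (GD), from almost every initial point, does not converge to a critical point whose Hessian has a negative eigenvalue. The limit can still fail to be a minimum. We ask whether some choice of learning rates, however large and however well informed, always gives convergence to a minimum when $f$ is real analytic and has compact sublevels.

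{\bf Theorem.} (i) For $k\geq 4$ the answer is no. Given $\epsilon>0$ and an absolutely continuous law for the initial point, there is a polynomial with compact sublevels whose only critical points are two non-degenerate global minima and one degenerate saddle point, and for which, with probability at least $1-\epsilon$, {\bf no sequence of real learning rates} ever brings the cost below its value at the saddle point.

(ii) With Momentum the answer is yes in every dimension, even for global minima. For every real analytic $f$ with compact sublevels, almost every initial point, and every constant momentum coefficient close enough to $1$, there is a schedule with just two small positive learning rates for which the Momentum method, started at rest, converges to a {\bf global} minimum.

(iii) For $k\leq 2$, every such $f$ and almost every initial point, suitable positive learning rates make GD itself converge to a local minimum.

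No genericity assumption is made on $f$. Parts (ii) and (iii) are existence results: the schedules depend on $f$ and on the initial point, and no bound on the running time is claimed. For GD without momentum the case $k=3$ remains open.
\end{abstract}

\maketitle

\section{Introduction}

We study how far the choice of learning rates can take a gradient method towards a minimum. This section describes the methods and the question, and states the results. Earlier work, and the origin of the ideas we borrow, are discussed in the Appendix.

\subsection{Gradient descent methods}
Let $f:\R^k\to\R$ be a cost function. A GD sequence has the form
\begin{equation}\label{GD}
x_{n+1}=x_n-\delta_n\nabla f(x_n).
\end{equation}
Standard GD, Backtracking GD, exact and Wolfe line searches, the Polyak and Barzilai--Borwein rules, normalised and clipped GD, and cyclic or random schedules differ only in how they select the learning rates $\delta_n$. The continuous version of Backtracking GD in \cite{truong} takes $\delta_n=h(x_n)$, where the smooth function $h$ is built from global knowledge of $f$.

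The Momentum (heavy ball) method with coefficient $\gamma$, started at rest, is
\begin{equation}\label{HB}
x_{n+1}=x_n+\gamma(x_n-x_{n-1})-\delta_n\nabla f(x_n),\qquad x_{-1}=x_0.
\end{equation}
We say that $f$ has compact sublevels if all the sets $\{f\leq c\}$ are compact.

\subsection{Degenerate saddle points}
As in \cite{truong}, a {\bf generalised saddle point} is a critical point where the Hessian has a negative eigenvalue. By a {\bf degenerate saddle point} we mean a critical point with positive semidefinite Hessian which is neither a local minimum nor a local maximum.

The theorems on convergence to minima in \cite{lee,panageas,truong,musat} exclude generalised saddle points, but not degenerate ones. Indeed, GD with short steps converges to the saddle point of $x^3$ from an interval of initial points. In that example the fault lies with the learning rate, since one long step passes the saddle point. The viewpoint of \cite{truong}, where the learning rate is designed for the given function, therefore suggests the following question.

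\medskip
{\bf Question.} Given $f$ with compact sublevels, are there learning rates with which GD converges to a local minimum from almost every initial point?
\medskip

For $C^\infty$ functions this fails for a simple reason: $f$ can be radial on a double cone, which confines the iterates to a line (Example 1 in Subsection \ref{Examples}). An analytic function which is radial on an open set is radial everywhere. More generally, Lemma \ref{Horizontal} shows that for analytic functions confinement to an affine subspace is an obstacle only for a null set of initial points. So the Question is really about real analytic functions. This class includes polynomials and the squared losses of neural networks with analytic activations, and weight decay gives the latter compact sublevels.

\subsection{The main results}
Write $x=(u,z)\in\R^{k-1}\times\R$. For $0<s<1$ put
$$K_s=\{x\in\R^k:\ |z|\leq s\|x\|\}.$$

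\begin{theorem}\label{Trap}
Let $k\geq4$ and $2/3<s<1$. There is a polynomial $f:\R^k\to\R$ with compact sublevels and the following properties.

(i) It has exactly three critical points. Two are non-degenerate global minima, where $f=-1$. The third is the origin, which is a degenerate saddle point with $f(0)=0$.

(ii) We have $f>0$ on $K_s\setminus\{0\}$. For every $x\in K_s$, all linear combinations of $x$ and $\nabla f(x)$ belong to $K_s$.

(iii) For every $x_0\in K_s$ and {\bf every} sequence of real numbers $\delta_n$, the sequence \eqref{GD} satisfies $f(x_n)\geq0$ for all $n$, and none of its cluster points is a local minimum.
\end{theorem}

The cones $K_s$ increase to a set of full measure as $s\to1$. Hence, for any given absolutely continuous law of $x_0$, the failure in (iii) can be made to have probability at least $1-\epsilon$. A constant momentum term removes this obstruction and all others, including non-global local minima.

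\begin{theorem}\label{Momentum}
Let $k\geq 1$, and let $f:\R^k\to\R$ be real analytic with compact sublevels. For $0<\gamma<1$ write $\delta=(1-\gamma)^{4/3}$.

(i) There is a set $\mathcal E$, contained in the zero set of a non-zero analytic function and hence of Lebesgue measure $0$, with the following property. For every $x_0\notin\mathcal E$ there is $\gamma_0<1$ so that for every $\gamma\in(\gamma_0,1)$ there are $\delta_n\in\{\delta,2\delta\}$, equal to $\delta$ for all large $n$, for which the sequence \eqref{HB} converges to a {\bf global} minimum of $f$.

(ii) Let $x_0$ have an absolutely continuous law, and let $\epsilon>0$. For every $\gamma<1$ close enough to $1$ there is a smooth function $h:\R^k\times\R^k\to[\delta,2\delta]$ so that, with probability at least $1-\epsilon$, the sequence \eqref{HB} with $\delta_n=h(x_n,x_{n-1})$ converges to a global minimum of $f$.
\end{theorem}

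Finally, some restriction on the dimension is necessary in Theorem \ref{Trap}.

\begin{theorem}\label{Plane}
Let $k\leq2$, and let $f:\R^k\to\R$ be real analytic with compact sublevels. For every $x_0$ outside the zero set of a non-zero analytic function, there are positive learning rates, constant for large $n$, for which the sequence \eqref{GD} converges to a local minimum of $f$.
\end{theorem}

{\bf Remarks.} In Theorem \ref{Trap} the learning rates may be unbounded, negative, random, or computed from complete knowledge of $f$ and $x_0$. No descent condition is imposed. By (ii), adding weight decay with an arbitrary schedule does not help either. The theorem is consistent with \cite{truong}, since the origin is not a generalised saddle point. Our proof does not give the degree of $f$.

Theorem \ref{Momentum} allows arbitrary degeneracies, symmetries and non-isolated critical points. It does not say how to find the schedule, and the cost need not decrease along the way. No general efficient procedure should be expected, because already for quartic polynomials it is NP-hard to decide whether a critical point is a local minimum \cite{murty}.

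The idea for Theorem \ref{Trap} is as follows. For a homogeneous function, a GD step projects to a great circle of the unit sphere. We arrange that all the great circles which arise from a band around the equator stay in that band. To this end we make the critical points on the sphere form curves crossing the band, instead of being isolated. A polynomial is constant along the whole algebraic continuation of such a curve, so curves with different critical values must never meet. When $k\geq4$ there is room to make them miss each other.

For Theorem \ref{Momentum}, we regard \eqref{HB} as an almost frictionless particle in a potential whose strength can be switched. In general this system cannot be steered everywhere, since it may have conserved quantities. We identify the points which it cannot tell apart. After removing a null set, the quotient is a Riemannian manifold in which the sublevels of $f$ have finite volume. On this quotient, recurrence and Lie brackets give complete control.

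\subsection{Plan of the paper}
Section 2 contains the proofs and some examples. Section 3 lists the conclusions and open problems. The Appendix compares the results with the literature.

\section{Proofs of the main results and some examples}

We use the following known results.

\smallskip
{\bf (A)} (\L ojasiewicz \cite{loj}.) If $g$ is real analytic near $a$, there are $C>0$ and $0<\theta<1$ with $|g-g(a)|^\theta\leq C\|\nabla g\|$ near $a$. Consequently an analytic function has finitely many critical values on each compact set, and the bounded trajectories of its gradient flow converge. We also use the curve selection lemma: if $a$ is in the closure of a semi-analytic set $X$, there is an analytic curve $\sigma$ with $\sigma(0)=a$ and $\sigma(t)\in X$ for small $t>0$.

{\bf (B)} (\cite[Theorem 3.2]{absil}.) Let $g$ be real analytic on a Euclidean space and let $\{w_n\}$ be bounded. Assume that $g(w_n)-g(w_{n+1})\geq c\|\nabla g(w_n)\|\,\|w_{n+1}-w_n\|$ for some $c>0$ and all $n$, and that $g(w_{n+1})=g(w_n)$ implies $w_{n+1}=w_n$. Then $\{w_n\}$ converges.

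{\bf (C)} (\cite{kmp}.) If a non-constant trajectory $\sigma(t)$ of the gradient flow of an analytic function converges to $0$, then $\sigma(t)/\|\sigma(t)\|$ has finite length.

{\bf (D)} (Chow--Rashevskii and Krener; see \cite{agrachev,krener}.) Suppose that a family of smooth vector fields on a connected manifold, together with its iterated Lie brackets, spans every tangent space. Then any two points are joined by finitely many arcs of integral curves of the family, run forwards or backwards. The set of points reached from a given point by forward arcs only has non-empty interior.

\smallskip
The first two lemmas are for Theorem \ref{Trap}. Let $S\subset\R^k$ be the unit sphere, $e=(0,\ldots,0,1)$, and $\Sigma=S\cap K_s$. Thus $\partial\Sigma=S\cap\{z=\pm s\}$. Let $\nabla_S$ be the gradient on $S$, and put $Da=e\cdot\nabla_Sa$. This is the derivative along the polynomial vector field $e-zx$, so
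$$Dz=1-z^2,\qquad Du=-zu,\qquad D(u/\|u\|)=0.$$

\begin{lemma}\label{Planes}
Let $x=(u,z)\in\Sigma$, and let $w\perp x$ satisfy $|e\cdot w|\leq(s^2-z^2)\|w\|$. Then the linear span of $x$ and $w$ is contained in $K_s$.
\end{lemma}

\begin{proof}
The orthogonal projection of $e$ to this span has squared norm at most $z^2+(s^2-z^2)^2\leq s^2$. Hence $|e\cdot y|\leq s\|y\|$ for all $y$ in the span.
\end{proof}

Call a smooth function $a$ on $S$ {\bf admissible} if $Da=0$ on $\partial\Sigma$. A smooth function of finitely many admissible functions is admissible. If $a(x)$ is admissible, so is $a(-x)$.

\begin{lemma}\label{Approx}
For every smooth $a$ on $S$, the function
$$\Pi a=a-\frac{z(z^2-s^2)}{2s^2(1-s^2)}\,Da$$
is admissible. Every admissible function is a limit in $C^3(S)$ of admissible polynomials.
\end{lemma}

\begin{proof}
On $\partial\Sigma$ the function $z(z^2-s^2)$ vanishes and $D(z(z^2-s^2))=2s^2(1-s^2)$. This gives the first assertion. If $a$ is admissible, then $Da=(z^2-s^2)b$ with $b$ smooth, and
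$$a=\Pi a+\frac{z(z^2-s^2)^2}{2s^2(1-s^2)}\,b.$$
On the right hand side, replace $a$ and $b$ by polynomials which approximate them in $C^4(S)$. Both terms become admissible polynomials, and their sum approximates $a$ in $C^3(S)$.
\end{proof}

The next two lemmas are for Theorems \ref{Momentum} and \ref{Plane}. Let $f$ be real analytic with compact sublevels. Let $\mathcal A$ be the smallest real vector space of functions which contains $f$ and is closed under $(a,b)\mapsto\nabla a\cdot\nabla b$. Put
$$H(x)=\{\nabla a(x):a\in\mathcal A\},\quad r=\max_x\dim H(x),\quad M=\{x:\dim H(x)=r\}.$$
A point lies in $M$ exactly when some Gram determinant $\det(\nabla a_i\cdot\nabla a_j)_{i,j\leq r}$, with $a_i\in\mathcal A$, is non-zero there. So $M$ is open and dense, and its complement lies in the zero set of a non-zero analytic function.

Write $x\sim x'$ if $a(x)=a(x')$ for all $a\in\mathcal A$. The classes are compact. The entries of the Gram matrices belong to $\mathcal A$, so $M$ is a union of classes. Let $\pi:M\to B=M/\!\sim$ be the quotient map, and write $a=\bar a\circ\pi$ on $M$ for $a\in\mathcal A$.

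\begin{lemma}\label{Quotient}
The space $B$ is a Riemannian manifold of dimension $r$, possibly disconnected. Near each point, suitable functions $\bar a_1,\ldots,\bar a_r$ are coordinates. The map $\pi$ is a submersion, and $d\pi_x$ vanishes on $H(x)^\perp$ and is an isometry on $H(x)$.
\end{lemma}

\begin{proof}
Given $x\in M$, choose $\mathbf a=(a_1,\ldots,a_r)$ in $\mathcal A$ with independent gradients at $x$. Choose a neighbourhood $W$ of $x$ on which $\mathbf a$ is a submersion with connected fibres. For every $a\in\mathcal A$, the gradient $\nabla a$ is a combination of the $\nabla a_i$ on $W$. Hence $a=\tilde a\circ\mathbf a$ on $W$, with $\tilde a$ analytic on $\mathbf a(W)$. In particular $\nabla a_i\cdot\nabla a_j=g^{ij}\circ\mathbf a$ for a positive definite matrix $(g^{ij})$, and
$$\nabla a\cdot\nabla a_j=\Big(\sum_i g^{ij}\,\partial_i\tilde a\Big)\circ\mathbf a .$$
Solve for $\partial_i\tilde a$ and iterate. Every derivative of $\tilde a$ at $\mathbf a(x)$ is then a polynomial in the values at $x$ of elements of $\mathcal A$, divided by a power of the Gram determinant.

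Thus, if $x'\sim x$, the same construction at $x'$ with the same $\mathbf a$ gives functions with the same Taylor series. They agree with the $\tilde a$ on any ball around $\mathbf a(x)$ contained in both domains, and these domains do not depend on $a$. So points near $x$ and near $x'$ are equivalent exactly when $\mathbf a$ has the same value at them. It follows that $\pi$ is open and that the maps $\mathbf a$ induce charts with analytic transition maps. The space $B$ is second countable because $\pi$ is open, and Hausdorff because the $\bar a$ separate points. The formula $\langle d\bar a,d\bar b\rangle=\overline{\nabla a\cdot\nabla b}$ defines the required metric.
\end{proof}

\begin{lemma}\label{Horizontal}
(i) Let $c\geq0$, and let $x(t)$, $t\in\R$, solve $\ddot x=-c\nabla f(x)$ with $x(0)\in M$ and $\dot x(0)\in H(x(0))$. For small $t$, the curve $\pi(x(t))$ is the motion on $B$ with Hamiltonian $\frac12\|v\|^2+c\bar f$. We have $x(t)\in M$ outside a discrete set of times, and $\dot x(t)\in H(x(t))$ whenever $x(t)\in M$.

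(ii) For all $x,y\in M$ there is $y'\sim y$ with $y'\in x+H(x)$. In particular, $x+H(x)$ contains a global minimum of $f$.

(iii) Every sublevel of $\bar f$ has finite volume in $B$.
\end{lemma}

\begin{proof}
(i) The solution exists for all $t$ by conservation of energy, and it is analytic in $t$. Use a chart $\mathbf a$ at $x(0)$ as above. Let $(y(t),\xi(t))$ solve Hamilton's equations for
$$\Theta(y,\xi)=\tfrac12\sum g^{ij}(y)\xi_i\xi_j+c\tilde f(y),$$
with $y(0)=\mathbf a(x(0))$ and $\sum\xi_i(0)\nabla a_i(x(0))=\dot x(0)$. Define $X(t)$ by $X(0)=x(0)$ and $\dot X=\sum\xi_i(t)\nabla a_i(X)$. Both $\mathbf a(X)$ and $y$ solve $\dot y_j=\sum_i g^{ij}(y)\xi_i(t)$, so they coincide. Taking gradients in $x$ with $\xi$ fixed, we get
$$\ddot X=\sum\dot\xi_i\nabla a_i+\nabla\Big(\tfrac12\big\|\textstyle\sum\xi_i\nabla a_i\big\|^2\Big)
=-\nabla\,\Theta(\mathbf a,\xi)+\nabla\big(\Theta(\mathbf a,\xi)-cf\big)=-c\nabla f .$$
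So $X(t)=x(t)$ for small $t$, which proves all the assertions for small $t$.

For any $b_1,\ldots,b_r\in\mathcal A$, the analytic function $\dot x\wedge\nabla b_1(x)\wedge\cdots\wedge\nabla b_r(x)$ of $t$ therefore vanishes identically. This gives $\dot x(t)\in H(x(t))$ whenever $x(t)\in M$. The Gram determinant of $\mathbf a$ along $x(t)$ is analytic and non-zero at $t=0$, so its zeros are discrete.

(ii) The class of $y$ is a compact submanifold of $M$, whose normal spaces are given by $H$. Let $y'$ be a point of it nearest to $x$. Then $x-y'\in H(y')$. Apply (i) with $c=0$ to the line $y'+t(x-y')$. At $t=1$ we obtain $x-y'\in H(x)$. The last assertion follows because $f(y')=f(y)$, the set $M$ is dense, and $f$ has compact sublevels.

(iii) Fix $x\in M$. By (ii), the set $\{\bar f\leq c\}$ is the image under $\pi$ of $M\cap(x+H(x))\cap\{f\leq c\}$. This is a bounded subset of an affine space of dimension $r$, and $\|d\pi\|\leq1$.
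\end{proof}

\subsection{Proof of Theorem \ref{Trap}}
The main task is to find an even polynomial $F$ whose restriction to $S$ satisfies:

\smallskip
(a) on $\Sigma$ we have $F>0$ and $|DF|\leq(s^2-z^2)\|\nabla_SF\|$;

(b) the set $\{F\leq0\}$ contains exactly two critical points of $F|_S$, and these are non-degenerate minima at which $F<0$.

\smallskip
In this proof the indices $j,j',l$ run from $1$ to $k-1$.

\smallskip
{\bf Step 1: Disjoint algebraic curves.} Put
$$\psi(z)=z^3-3s^2z,\qquad m(z)=1+t+t^2\quad\text{with}\quad t=\frac{z^2-s^2}{2(1-s^2)}.$$
Then $m\geq3/4$ on $\R$. At $z=\pm s$ we have $\psi'=0$ and $(1-z^2)m'=zm$. Hence $\psi(z)$ and $m(z)u_l$ are admissible. For a number $\eta>0$, to be fixed in Step 2, define
$$y_{jl}=m(z)u_l-\eta j\psi(z),\qquad Z_j=\{x\in S:\ y_{jl}=0\text{ for all }l\neq j\},\qquad Z=\bigcup_jZ_j.$$
The $y_{jl}$ are odd admissible polynomials, so $Z_j=-Z_j$. Since $3s^2>1$, we have $\psi(\pm1)\neq0$, and so $\pm e\notin Z$.

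Let $I_j\subset\R[x]$ be the ideal generated by $\sum u_l^2+z^2-1$ and the $y_{jl}$ with $l\neq j$. We claim that for $j\neq j'$ the ideals $I_j$ and $I_{j'}$ have no common complex zero. Because $k\geq4$, there is an index $l\notin\{j,j'\}$. At a common zero, $y_{jl}=y_{j'l}=0$ gives $\psi(z)=0$. So $z\in\{0,\pm\sqrt3s\}$ is real, and $m(z)\neq0$. Every index differs from $j$ or from $j'$, so $u=0$. Then $z^2=1$, a contradiction.

In particular the $Z_j$ are disjoint. By the Nullstellensatz the ideals $I_j$ are pairwise comaximal, and hence so are their cubes. The Chinese remainder theorem gives a polynomial $P$ with $P-j\in I_j^3$ for all $j$. Then $\Pi P-j=\Pi(P-j)\in I_j^2$. So $G=\Pi P$ is an admissible polynomial with
\begin{equation}\label{G}
G=j\quad\text{and}\quad\nabla_SG=0\quad\text{on }Z_j,\text{ for every }j.
\end{equation}

{\bf Step 2: A smooth model.} On the unit sphere $S^{k-2}\subset\R^{k-1}$ let $R(\omega)=\sum_j j\omega_j^2$. Its critical points are the coordinate vectors $\pm e_j$, and all are non-degenerate. So the distance $\operatorname{dist}(\omega)$ from $\omega$ to the set of these points satisfies
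\begin{equation}\label{Morse}
\operatorname{dist}(\omega)\leq C\|\nabla R(\omega)\|,
\end{equation}
where $\nabla R$ is the gradient on $S^{k-2}$. Choose an even smooth function $\beta$ on $S^{k-2}$ which equals $j$ on an open neighbourhood $W_j$ of $\{\pm e_j\}$. Fix $s'\in(s,1)$ and let $\Sigma'=S\cap\{|z|\leq s'\}$. On $\Sigma'$ put
$$\omega=\frac{u}{\|u\|},\qquad V=m(z)u-\eta\,\beta(\omega)\psi(z)\,(1,\ldots,1),\qquad\Omega=\frac{V}{\|V\|}.$$
For small $|\eta|$, the map $\Omega$ is odd in $x$ and smooth in $(x,\eta)$. It equals $\omega$ when $\eta=0$. Where $\omega\in W_j$, the components of $V$ are the $y_{jl}$. We fix $\eta>0$ so small that the following hold.

\smallskip
(1) The map $(\Omega,z):\Sigma'\to S^{k-2}\times[-s',s']$ is a diffeomorphism.

(2) We have $Z_j\cap\Sigma'=\{\Omega=\pm e_j\}\subset\{\omega\in W_j\}$.

(3) On $\Sigma$ we have
$$\|\nabla_S(R\circ\Omega)\|\geq\tfrac12\|\nabla R(\Omega)\|,\qquad|D(R\circ\Omega)|\leq\tfrac18(s^2-z^2)\|\nabla R(\Omega)\|.$$

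Property (1) holds for $\eta=0$ and persists for small $\eta$. For (2), on either of the first two sets $\omega$ is within $O(\eta)$ of $\pm e_j$, and there both sets are given by $V_l=0$ for $l\neq j$. For the first inequality in (3), note that the adjoint of $d\omega$ multiplies lengths by $1/\|u\|\geq1$. For the second, $D\Omega$ vanishes both on $\partial\Sigma$ and for $\eta=0$. Hence $\|D\Omega\|\leq C\eta(s^2-z^2)$ on $\Sigma$, with $C$ independent of $\eta$.

Next choose an even smooth function $F_1$ on $S$ which equals $j$ near $Z_j$, is positive on $\Sigma'$, and satisfies (b). To obtain it, take a positive even function which equals $j$ near $Z_j$ and $1$ on two small caps around $\pm e$, the caps being disjoint from $Z\cup\Sigma'$. Then insert in each cap a rotationally symmetric well with a non-degenerate negative minimum at the centre.

Let $\chi(z)\in[0,1]$ be an even smooth function, equal to $1$ near $[-s,s]$ and supported in $(-s',s')$. Put
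$$F_0=\chi\,(R\circ\Omega)+(1-\chi)F_1 .$$
This function is even and admissible. It is positive on $\Sigma'$ and equals $F_1$ outside $\Sigma'$, so it satisfies (b).

\smallskip
{\bf Step 3: Approximation which keeps the critical curves.} Let $\mathcal J$ be the set of admissible polynomials which vanish on $Z$ together with their spherical gradients. We claim that
\begin{equation}\label{Module}
F_0-G=\sum_\nu a_\nu Q_\nu,
\end{equation}
where the sum is finite, the $a_\nu$ are admissible smooth functions, and $Q_\nu\in\mathcal J$.

Put $q_j=\sum_{l\neq j}y_{jl}^2$ and $\hat q_j=\prod_{j'\neq j}q_{j'}$. The zero set of $q_j$ in $S$ is $Z_j$. Composing $q_j$ with a cut-off function, we get an admissible $\theta_j$ which equals $1$ near $Z_j$ and has support as close to $Z_j$ as we wish. We arrange that on this support $\hat q_j>0$ and $F_1=j$, and that $\omega\in W_j$ at its points in $\Sigma'$. With $P_j=\sum_{l\neq j}(l-j)y_{jl}^2$, we have $R\circ\Omega-j=P_j/\|V\|^2$ where $\omega\in W_j$. Therefore
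$$\theta_j(F_0-G)=\frac{\theta_j\chi}{\hat q_j\|V\|^2}\cdot\hat q_jP_j+\frac{\theta_j}{\hat q_j}\cdot\hat q_j(j-G).$$
The two fractions, extended by zero, are admissible. The polynomials $\hat q_jP_j$ and $\hat q_j(j-G)$ belong to $\mathcal J$, the second by \eqref{G}. The remainder $(1-\sum_j\theta_j)(F_0-G)$ is admissible and vanishes near $Z$, so it is an admissible multiple of $\prod_jq_j\in\mathcal J$. This proves \eqref{Module}.

By Lemma \ref{Approx}, we can replace each $a_\nu$ in $G+\sum a_\nu Q_\nu$ by a nearby admissible polynomial. Then we take the even part. We obtain even admissible polynomials $F$, with $\nabla_SF=0$ on $Z$, for which $\Delta=F-F_0$ has arbitrarily small norm $\varepsilon=\|\Delta\|_{C^3(S)}$. For small $\varepsilon$, the polynomial $F$ satisfies (b) and is positive on $\Sigma$.

It remains to check the inequality in (a). Use the coordinates $(\Omega,z)$ on $\Sigma$, in which $Z\cap\Sigma$ is the union of the segments $\{\pm e_j\}\times[-s,s]$. The constants below do not depend on $\varepsilon$. Since $\nabla_S\Delta$ vanishes on the segments,
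$$\|\nabla_S\Delta\|\leq C\varepsilon\operatorname{dist}(\Omega).$$
The function $D\Delta$ also vanishes on the segments, and hence so does $\partial_z(D\Delta)$. Thus $|\partial_z(D\Delta)|\leq C\varepsilon\operatorname{dist}(\Omega)$. Moreover $D\Delta=0$ for $z=\pm s$. Integrating in $z$ from the nearer endpoint gives
$$|D\Delta|\leq C\varepsilon(s^2-z^2)\operatorname{dist}(\Omega).$$
By \eqref{Morse} and (3), for small $\varepsilon$ we conclude that on $\Sigma$
$$|DF|\leq\tfrac14(s^2-z^2)\|\nabla R(\Omega)\|\leq(s^2-z^2)\|\nabla_SF\|.$$

{\bf Step 4: The cost function.} Multiply the homogeneous components of $F$ by powers of $\|x\|^2$. This makes $F$ homogeneous of an even degree $d\geq4$ without changing it on $S$. Define
$$f(x)=F(x)+\|x\|^{d+2}.$$
This polynomial has compact sublevels. For $\rho>0$ and $\xi\in S$,
\begin{equation}\label{Polar}
\nabla f(\rho\xi)=\rho^{d-1}\Big[\big(d\,F(\xi)+(d+2)\rho^2\big)\xi+\nabla_SF(\xi)\Big].
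\end{equation}
So $\rho\xi$ is critical exactly when $\nabla_SF(\xi)=0$ and $\rho^2=-d\,F(\xi)/(d+2)$. By (b) and evenness there are two such points, and they are opposite. In polar coordinates the Hessian at them is block diagonal, with positive definite blocks $2(d+2)\rho^d$ and $\rho^d\nabla_S^2F$. Since $f$ takes negative values, these two points are its global minima.

At the origin the gradient and the Hessian vanish, and $f$ takes both signs nearby. After multiplying $f$ by a positive constant we have (i). Part (ii) follows from (a), \eqref{Polar} and Lemma \ref{Planes}. By (ii), a sequence \eqref{GD} which starts in the closed set $K_s$ stays there, and $K_s$ contains neither minimum. This proves (iii). \qed

\subsection{Proof of Theorem \ref{Momentum}}
Let $\mathcal E=\R^k\setminus M$. By (A) we can choose $c^*>\min f$ so that $f$ has no critical value in $(\min f,c^*]$. Put
$$E(x,p)=f(x)+\tfrac12\|p\|^2 .$$
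For $c\in\{1,2\}$, let $\phi^c_t$ be the flow of $\dot x=p$, $\dot p=-c\nabla f(x)$ on $\R^k\times\R^k$.

\smallskip
{\bf Step 1: Recurrence on the quotient.} Let $\mathcal H=\{(x,p):x\in M,\ p\in H(x)\}$. The map $\hat\pi(x,p)=d\pi_x(p)$ is a surjective submersion from $\mathcal H$ to the tangent bundle $TB$, which we identify with $T^*B$ by the metric.

Consider two trajectories $x(t),x'(t)$ of $\phi^c$ whose initial states lie in $\mathcal H$ and have the same image in $TB$. By Lemma \ref{Horizontal}(i), $a(x(t))=a(x'(t))$ for all $a\in\mathcal A$ and small $t$. By analyticity this holds for all $t$. So the two trajectories are in $M$ at the same times, and at those times their states lie in $\mathcal H$ and have the same image in $TB$.

Let $O^c_t\subset TB$ be the open set of the images of those states in $\mathcal H$ for which $x(t)\in M$. We have shown that $\phi^c_t$ induces a diffeomorphism
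$$\bar\phi^c_t:O^c_t\to O^c_{-t}.$$
If $w\in O^c_t\cap O^c_{t'}$, then $\bar\phi^c_{t'-t}$ is defined at $\bar\phi^c_t(w)$ and sends it to $\bar\phi^c_{t'}(w)$. These maps extend the local Hamiltonian flow of $T+c\bar f$, where $T=\frac12\|v\|^2$, and they preserve this function.

The pull-back under $\hat\pi$ of the canonical one-form of $T^*B$ is the restriction of $p\cdot dx$ to $\mathcal H$. Since $\phi^c_t$ is symplectic and $\hat\pi$ is a submersion, $\bar\phi^c_t$ is symplectic. So it preserves the Liouville measure. By Lemma \ref{Horizontal}(iii), the sublevels of $T+c\bar f$ have finite measure.

Each $w\in TB$ lies in $O^c_t$ for all $t$ outside a discrete set. By Fubini's theorem there is $t_0>0$ so that $\bigcap_{n\in\mathbb Z}O^c_{nt_0}$ has full measure. On this set $\bar\phi^c_{t_0}$ is a measure preserving bijection. By Poincar\'e's recurrence theorem, almost every $w\in TB$ is recurrent for $\bar\phi^c$, in the sense that $\bar\phi^c_{t_i}(w)\to w$ for some $t_i\to+\infty$.

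\smallskip
{\bf Step 2: Lie brackets.} The Lie algebra generated under the Poisson bracket by $T+\bar f$ and $T+2\bar f$ contains $T$ and $\bar f$. For $a,b\in\mathcal A$ we have
$$\{\bar a,T\}=d\bar a(v),\qquad\{\bar b,\{\bar a,T\}\}=\overline{\nabla a\cdot\nabla b}.$$
So this Lie algebra contains $\bar a$ and $d\bar a(v)$ for every $a\in\mathcal A$. By Lemma \ref{Quotient}, these functions include a coordinate system near each point of $TB$. Hence their Hamiltonian vector fields span every tangent space. Thus (D) applies to the Hamiltonian vector fields of $T+\bar f$ and $T+2\bar f$ on each connected component of $TB$.

\smallskip
{\bf Step 3: Steering to low energy.} Let $\mathcal G\subset TB$ be the set of points which are sent into $\{T+\bar f<c^*\}$ by some finite composition of maps $\bar\phi^c_t$, with $c\in\{1,2\}$ and $t\geq0$. It is open. We claim that it is a union of connected components.

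Let $w\in\mathcal G$ be recurrent for $\bar\phi^c$, and let $t$ be any real number with $w\in O^c_t$. There is $t'>t$ with $\bar\phi^c_{t'}(w)\in\mathcal G$, and therefore $\bar\phi^c_t(w)\in\mathcal G$. Recurrent points are dense in $\mathcal G$, so the closure $\overline{\mathcal G}$ is invariant under both local flows, in both time directions. By the first part of (D), $\overline{\mathcal G}$ is a union of components. By the second part, from any $w\in\overline{\mathcal G}$ one reaches in forward time a non-empty open subset of $\overline{\mathcal G}$, and hence a point of $\mathcal G$. So $\mathcal G=\overline{\mathcal G}$, and the claim follows. In other words, $\mathcal G=TB_0$ for some union $B_0$ of components of $B$. Looking at zero vectors, we see that $B_0\supset\{\bar f<c^*\}$.

Now let $x_0\in M$. By Lemma \ref{Horizontal}(ii), there is $p\in H(x_0)$ with $x_0+p\in M$ and $f(x_0+p)<c^*$. As $\lambda\to+\infty$, the position component of $\phi^1_{1/\lambda}(x_0,\lambda p)$ tends to $x_0+p$. So for large $\lambda$ it lies in $\pi^{-1}(B_0)$. Hence $\hat\pi(x_0,\lambda p)\in\mathcal G$. It follows that $\pi(x_0)\in B_0$, and so $\hat\pi(x_0,0)\in\mathcal G$.

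We have thus found $t_1\geq0$ and a function $c:[0,\infty)\to\{1,2\}$, with finitely many jumps and with $c(t)=1$ for $t\geq t_1$, so that the solution of
\begin{equation}\label{Control}
\dot x=p,\qquad\dot p=-c(t)\nabla f(x),\qquad(x,p)(0)=(x_0,0)
\end{equation}
has constant energy $E<c^*$ for $t\geq t_1$.

\smallskip
{\bf Step 4: Convergence from low energy.} Put $\tau=\sqrt\delta$, so that $1-\gamma=\tau^{3/2}$, and put $p_n=(x_n-x_{n-1})/\tau$. A step of \eqref{HB} with $\delta_n=c\delta$ is the map $\Phi_c:(x_n,p_n)\mapsto(x_{n+1},p_{n+1})$ given by
\begin{equation}\label{Scheme}
p_{n+1}=(1-\tau^{3/2})p_n-\tau c\nabla f(x_n),\qquad x_{n+1}=x_n+\tau p_{n+1}.
\end{equation}
Let $C_0$ be the compact set $\{E\leq c^*\}$. We claim that, for small $\tau$, the map $\Phi_1$ sends $C_0$ into itself, and that along each of its orbits in $C_0$ the points $x_n$ converge to a global minimum.

Let $L$ bound $\|\nabla^2f\|$ within distance $1$ of $\{f\leq c^*\}$. For small $\tau$, every step from $C_0$ has $\|x_{n+1}-x_n\|\leq1$. Since $\tau\nabla f(x_n)=\gamma p_n-p_{n+1}$, we get
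$$f(x_{n+1})-f(x_n)\leq\gamma\,p_n\cdot p_{n+1}-\|p_{n+1}\|^2+\tfrac12L\tau^2\|p_{n+1}\|^2 .$$
Writing $w_n=(x_n,p_n)$, we deduce
$$E(w_n)-E(w_{n+1})\geq\tfrac12(\tau^{3/2}-L\tau^2)\big(\|p_n\|^2+\|p_{n+1}\|^2\big).$$
The coefficient is positive for small $\tau$, which proves invariance and also $p_n\to0$. For fixed $\tau$, both $\|\nabla E(w_n)\|$ and $\|w_{n+1}-w_n\|$ are at most a constant times $\|p_n\|+\|p_{n+1}\|$. So $\{w_n\}$ converges by (B). The limit of $x_n$ is a critical point with $f\leq c^*$, hence a global minimum.

\smallskip
{\bf Proof of (i).} Take $\delta_n=c(n\tau)\delta$, with $c$ as in \eqref{Control}. On $[0,t_1+1]$, the solution of \eqref{Control} satisfies \eqref{Scheme} up to an error $O(\tau^{3/2})$ per step. The exceptions are the boundedly many steps which contain a jump of $c$, where the error is $O(\tau)$. Apply the discrete Gronwall inequality in a compact neighbourhood of this solution. It shows that $w_n$ is within $O(\tau^{1/2})$ of $(x(n\tau),p(n\tau))$ as long as $n\tau\leq t_1+1$. So for all small $\tau$ we have $w_N\in C_0$, where $N=\lceil t_1/\tau\rceil$. For $n\geq N$ we have $\delta_n=\delta$, and Step 4 applies.

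\smallskip
{\bf Proof of (ii).} For small $\tau$, define an increasing sequence of closed sets by $C_{n+1}=\Phi_1^{-1}(C_n)\cup\Phi_2^{-1}(C_n)$. By the proof of (i) and dominated convergence, the probability that $(x_0,0)\in\bigcup_nC_n$ tends to $1$ as $\gamma\to1$. So for each $\gamma$ close enough to $1$ there is $N$ for which $(x_0,0)\in C_N$ with probability at least $1-\epsilon/2$.

Put $J(w)=2$ if, for some $n\geq 0$, we have $w\in C_{n+1}\setminus C_n$ and $\Phi_1(w)\notin C_n$. Put $J(w)=1$ otherwise. The Borel map $w\mapsto\Phi_{J(w)}(w)$ sends $C_{n+1}$ into $C_n$, and equals $\Phi_1$ on $C_0$. Let $w_0=(x_0,0),w_1,\ldots$ be its orbit, and let $\mu$ be the sum of the laws of $w_0,\ldots,w_N$.

The finite measure $\mu$ is inner regular. So there are compact sets $A_c\subset\{J=c\}$, for $c=1,2$, with $C_0\subset A_1$ and with $\mu$-measure less than $\epsilon/2$ outside $A_1\cup A_2$. Choose a smooth function with values in $[\delta,2\delta]$ which equals $\delta$ on $A_1$ and $2\delta$ on $A_2$. Let $h$ be this function written in the variables $(x_n,x_{n-1})$. With probability at least $1-\epsilon$, the sequence defined by $h$ coincides with $\{w_n\}$ and enters $C_0$. Step 4 completes the proof. \qed

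\subsection{Proof of Theorem \ref{Plane}}
For $k=2$ put $\kappa=\det(\nabla f,\nabla^2f\,\nabla f)$. At a non-critical point, $\kappa$ vanishes exactly when the gradient flow line has zero curvature there.

\smallskip
{\bf Case 1: $k=1$, or $\kappa\equiv0$.} Near a non-critical point, $\|\nabla f\|^2$ is a function of $f$, and hence so is every element of $\mathcal A$. Thus $r=1$, and $H(x)=\R\nabla f(x)$ at non-critical points. Let $x_0$ be non-critical. By Lemma \ref{Horizontal}, the gradient is tangent to the line $x_0-t\nabla f(x_0)$ at each of its points, and this line contains a global minimum, say at $t=t^*$. Choose $t>\max(0,t^*)$ at which $f$ has positive derivative along the line. One positive step leads to that point, and a second one leads to the global minimum.

\smallskip
{\bf Case 2: $\kappa\not\equiv0$.} Let $\kappa(x_0)\neq0$. Let $Y_0$ be the set of points with $\kappa\neq0$ which can be reached from $x_0$ by finitely many steps with positive learning rates, and let $Y$ be its closure. Along the ray $x-\delta\nabla f(x)$, $\delta\geq0$, from a point $x\in Y_0$, the zeros of $\kappa$ are isolated. By continuity, $Y$ contains this ray for every $x\in Y$. By Euler approximation, $Y$ is also forward invariant under the flow $\dot x=-\nabla f(x)$.

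It suffices to show that $Y$ contains a local minimum $a$. Indeed, near $a$ and with a small constant learning rate, (A) and the usual descent estimate give
$$\|x_{n+1}-x_n\|\leq C\big[(f(x_n)-f(a))^{1-\theta}-(f(x_{n+1})-f(a))^{1-\theta}\big].$$
So from a point of $Y_0$ close enough to $a$, such a sequence stays near $a$ and converges to a critical point. By (A) the limit has value $f(a)$, and hence it is a local minimum.

Suppose then that $Y$ contains no local minimum, and normalise $\min_Yf=0$. Choose $y\in Y_0$ so that $f$ has no critical value in $(0,f(y)]$. The flow line $\sigma(t)$ from $y$ converges to a critical point in $Y$ with value $0$, which we take as the origin.

{\it Rays passing close to the origin.} Write $\sigma$ in polar coordinates $(\rho,\vartheta)$. By (C) we have $\int|\dot\vartheta|\,dt<\infty$, while $\log\rho\to-\infty$. So there are $t_i\to\infty$ at which the angle $\alpha_i$ between $\dot\sigma$ and $-\sigma$ tends to $0$. The analytic curve $\sigma$ contains no segment, because $\kappa(y)\neq0$. After moving $t_i$ slightly we may therefore assume $\alpha_i\neq0$.

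The descent ray $\ell_i\subset Y$ from $\sigma(t_i)$ passes the origin at distance $\rho_i=\|\sigma(t_i)\|\sin\alpha_i>0$, and $\rho_i/\|\sigma(t_i)\|\to0$. Along a subsequence, the rescaled rays $\ell_i/\rho_i$ converge to a whole line $\ell$ at distance $1$ from the origin.

{\it A point with radial gradient.} Let $P$ be the lowest non-zero homogeneous term of $f$ at $0$, and let $d$ be its degree. Then $\rho_i^{-d}f(\rho_ix)\to P(x)$ locally in $C^1$, so $P\geq0$ on $\ell$. We claim that $\det(x,\nabla P(x))$ takes both signs on $\ell$.

Otherwise, the restriction of $P$ to the unit circle is non-negative and monotone on a closed half circle. Its values at the two ends are equal if $d$ is even. If $d$ is odd they are opposite, hence both zero. In either case $P$ is constant on the half circle, and so on the whole circle. This constant is positive, and then $0\in Y$ is a local minimum, a contradiction.

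So for large $i$ the analytic function $\det(x,\nabla f(x))$ on $\ell_i$ changes sign at an interior point $w_i$ with $\|w_i\|\leq C\rho_i$. We have $f(w_i)\geq0$, and we exclude both possibilities.

{\it Suppose that $f(w_i)=0$.} By Puiseux's theorem, near the origin the set $\{f=0\}\setminus\{0\}$ is a finite union of disjoint smooth arcs, whose tangents become radial at $0$. The angle between $\ell_i$ and the radial direction at $w_i$ has sine at least $1/C$. So for large $i$ the ray $\ell_i$ crosses the arc through $w_i$ transversally. Since $f\geq0$ on $\ell_i$, we have $f>0$ on both sides of this arc near $w_i$. Then $w_i\in Y$ is a local minimum, a contradiction.

{\it Suppose that $f(w_i)>0$.} For large $i$ we have $w_i\cdot\nabla f(w_i)>0$. Otherwise the curve selection lemma gives an analytic curve leaving $0$ inside the set
$$\{f>0,\ \det(x,\nabla f)=0,\ x\cdot\nabla f\leq0\}.$$
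Along this curve $\|x\|$ initially increases, so $f$ does not increase, which contradicts $f>0=f(0)$.

Fix such an $i$. As $0$ is not a local minimum, there are points $q$ arbitrarily close to $0$ with $f(q)<0$. For $q$ close enough to $0$, the sign change persists for $\det(x-q,\nabla f(x))$. This gives a zero $w\in\ell_i$ near $w_i$ with $(w-q)\cdot\nabla f(w)>0$. Hence $q=w-\delta\nabla f(w)$ for some $\delta>0$. So $q\in Y$, which contradicts $\min_Yf=0$. \qed

\subsection{Some examples}\label{Examples}

{\bf Example 1:} Analyticity cannot be dropped from Theorems \ref{Momentum} and \ref{Plane}. For $k\geq2$, let $F$ be smooth on $S$, equal to $1$ near $\Sigma$, and negative at $\pm e$. Put
$$f(x)=\exp(-1/\|x\|^2)\,\big(\|x\|^2+F(x/\|x\|)\big),\qquad f(0)=0.$$
This function is $C^\infty$, has compact sublevels, and has radial gradient on $K_s$. From $x_0\in K_s$, both \eqref{GD} and \eqref{HB} stay on the line $\R x_0$, whatever their coefficients. The only critical point on that line is the degenerate saddle point $0$. In contrast, Momentum can escape from the trap of Theorem \ref{Trap}, by Theorem \ref{Momentum}.

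\smallskip
{\bf Example 2:} Let $f$ be as in Theorem \ref{Trap}, and let $\lambda>0$ be small. For $f+\lambda\|x\|^2$ the origin is a non-degenerate local minimum which is not global. By Theorem \ref{Trap}(ii), the cone $K_s$ is still invariant under all GD steps. So from $K_s$ no learning rates lead below this local minimum.

\smallskip
{\bf Example 3:} Let $f(x)=\frac12x\cdot Ax$, with $A$ symmetric and positive definite. Then $\mathcal A$ is spanned by the forms $x\cdot A^jx$, $j\geq1$, and $H(x)$ is the Krylov space of $\nabla f(x)$. Thus Lemma \ref{Horizontal}(ii) extends to analytic functions a fact behind the conjugate gradient method: the affine Krylov space contains the solution.

\smallskip
{\bf Example 4:} Let $f_1,\ldots,f_N$ be analytic with compact sublevels, not necessarily distinct. Apply Theorem \ref{Momentum} to $f_1(x^{(1)})+\cdots+f_N(x^{(N)})$, for which \eqref{HB} decouples. For almost every $N$-tuple of initial points, we obtain one momentum coefficient and one common schedule with which all $N$ runs converge to global minima.

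\section{Conclusions}

For real analytic cost functions with compact sublevels, we have answered the Question in every dimension except $3$. From dimension $4$ on, no rule for the learning rates of GD can guarantee convergence to minima. This is so even for polynomials with three critical points, all of whose local minima are global. Hence results such as those of \cite{truong} cannot be extended to all saddle points by a better construction of the learning rate. With a constant momentum coefficient close to $1$, the choice between two small learning rates is enough to reach a global minimum.

{\bf Future work.}

First direction: Decide the Question for $k=3$. Step 1 in the proof of Theorem \ref{Trap} needs three coordinates besides $z$, while the proof of Theorem \ref{Plane} uses the intermediate value theorem on a line.

Second direction: Find the least degree of a polynomial trap. Decide also whether a generic linear change of variables always destroys such traps.

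Third direction: The function $h$ in Theorem \ref{Momentum}(ii) depends on the state. In view of Example 4, one may ask whether a schedule depending only on $f$ and $n$ can succeed with probability $1-\epsilon$. Bounds on $\gamma_0$ and on the number of switches, for specific classes of cost functions, would also be of interest.

\section{Appendix}

\subsection{Overview of previous results}
Avoidance of generalised saddle points was proved for Standard GD in \cite{lee,panageas}. It was proved for the continuous and a new discrete version of Backtracking GD in \cite{truong}, for a stabilised Armijo search in \cite{musat}, and for a class of predetermined schedules in \cite{musat2}. The example $x^3$ is used in \cite{musat} to show that the conclusion there does not extend to degenerate saddle points. The method of \cite{autogd} also avoids those higher order saddle points which satisfy an instability condition, and \cite{anandkumar} escapes third order saddle points by using third derivatives.

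On the negative side, GD with a short constant step can need exponential time to pass generalised saddle points \cite{du}. For a non-smooth semialgebraic function, stochastic subgradient methods with polynomially decaying steps can be attracted to a non-minimising point \cite{li}. These results concern prescribed learning rates. We know of no earlier analytic example where all learning rates fail on an open set of initial points.

In convex optimisation, long steps can match the speed of momentum on quadratic and on separable functions \cite{agarwal,altschuler}, while predetermined non-negative schedules cannot do so in general \cite{ma}. That separation concerns rates of convergence. Theorems \ref{Trap} and \ref{Momentum} separate the two methods by what they can reach at all.

The use of the heavy ball's inertia to explore several local minima goes back at least to \cite{attouch}. Avoidance of generalised saddle points by the heavy ball method is studied in \cite{oneill}. We know of no earlier result which gives global minima for all analytic functions with compact sublevels, starting from rest and varying only the learning rate.

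\subsection{Origin of the methods}
Polynomial approximation relative to an algebraic subset, as in Step 3 of the proof of Theorem \ref{Trap}, is a standard device in real algebraic geometry \cite{bcr}. Combining recurrence with the bracket condition to obtain controllability is due to Lobry \cite{lobry}; see also \cite{agrachev}. Identifying indistinguishable states is the idea behind minimal realisations of analytic and Hamiltonian control systems \cite{sussmann,schaft}. The product $\nabla a\cdot\nabla b$ is known to arise in the Lie algebra generated by kinetic and potential energy \cite{mclachlan}. The relation between polynomial algebras closed under this product and equidistant partitions appears in \cite{mendes}. The point of Lemma \ref{Horizontal} is that it supplies, for an arbitrary analytic $f$ with compact sublevels, both the finite volume needed for recurrence and the passage between the components of the quotient.

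\end{document}
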